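# Two Posterior Draws Suffice: The Round Complexity of Learning the Population Mean in Personalised Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedPop (Kotelevskii et al., 2022), a server learns a population prior from clients who sample their local posteriors and report an averaged score. We determine how many rounds this task requires when the unknown is the location of the prior, the likelihoods are log-concave and the draws are exact. Let $R\ge1$ bound the location, in units of the prior scale, and let $\varepsilon\le1$ be the target error in marginal log-likelihood per client.

For a Gaussian prior, in high dimension and with clients seen only once, the averaged score forces $\Theta(R/\sqrt\varepsilon)$ rounds, however many draws and clients are used. If each client reports two separate draws instead, $R^{2/3}\,\mathrm{polylog}(R/\varepsilon)$ rounds suffice. This holds for every smooth, strongly log-concave prior with bounded condition number, and needs no strong convexity of the objective. For a Gaussian prior in dimension at least $2R^2$, polynomially many draws cannot improve this by more than logarithmic factors. The main tool is a dimension-free Harnack inequality for the Hessian of the marginal likelihood.

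## 1 Introduction

Mixed-effects models give each client of a federation its own parameter and tie these parameters together through a common prior. Kotelevskii et al. (2022) fit such a model, FedPop, by maximum marginal likelihood. In each round of their algorithm FedSOUK, the server broadcasts the current prior. Every active client generates $M$ approximate posterior draws and returns the average of the prior score over them. For the Langevin version, FedSOUL, and a convex objective, they prove an error bound that decays at best like $K^{-1/2}$ after $K$ rounds.

They also argue that local sampling reduces the need to communicate, but their bound does not improve with $M$. This leaves open how many rounds local draws can save, and how many draws it takes to save them.

**Proposed Approach.** We study the convex core of the model. The shared representation is frozen, the likelihoods are log-concave in the personal parameter, and the location of the prior is unknown. Softmax heads on fixed features are an example. We treat posterior sampling as an oracle and allow arbitrary computation on the server.

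**Benefits.** Two draws from one client give an unbiased estimate of the Hessian. For a general smooth convex function in high dimension, Hessians do not improve the worst-case rate $K^{-2}$. Marginal likelihoods turn out to be different. After a tiny regularisation, their Hessian changes by at most a constant factor over almost one prior standard deviation, whatever the log-concave likelihood. The dependence of the number of rounds on $1/\varepsilon$ then drops from polynomial to polylogarithmic.

**Outline and Contributions.** Section 2 defines the protocols and the algorithm. Section 3 states four results, of which the lower bounds use a Gaussian prior and a sufficiently large dimension.

1. With clients seen once, the FedSOUK message forces error $\Omega(R^2/K^2)$ for every $M$ and every server (Theorem 1).
2. The Hessian of the marginal likelihood satisfies a Harnack inequality (Theorem 2).
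3. Two draws per client give $\tilde O(R^{2/3})$ rounds (Theorem 3).
4. Among protocols with polynomially many draws, this number of rounds is optimal up to logarithms. The total number of draws is also nearly optimal when gradient heterogeneity is moderate (Theorem 4).

Section 4 discusses earlier work and Section 5 gives examples. All proofs are in the supplement.

## 2 Proposed Approach

**Problem Formulation.** A client is described by its negative log-likelihood $V(z)=-\log p(\mathrm D\mid z)$, $z\in\mathbb R^d$. A population is a probability law $\mathcal P$ on such functions, for instance the uniform law on a finite federation. The prior is $p(z\mid\beta)=e^{-E(z-\beta)}$, where $\beta$ lies in the closed ball $\Theta=\mathrm B(0,R)$. The *Gaussian prior* is $\mathrm N(\beta,\mathrm I)$. Any other fixed covariance reduces to it by a linear change of variables. Define

$$
f_V(\beta)=-\log\int e^{-V(z)-E(z-\beta)}\,\mathrm dz,\qquad f(\beta)=\mathbb E_{V\sim\mathcal P}[f_V(\beta)-f_V(0)],\qquad f^\star=\min_\Theta f .
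$$

Let $\pi_{V,\beta}\propto e^{-V-E(\cdot-\beta)}$ be the posterior and $S=\nabla E(z-\beta)$ the prior score. Differentiating under the integral gives the identities of Fisher and of Louis (1982):

$$
\nabla f_V(\beta)=-\pi_{V,\beta}(S),\qquad \nabla^2f_V(\beta)=\pi_{V,\beta}\big(\nabla^2E(\cdot-\beta)\big)-\mathrm{Cov}_{\pi_{V,\beta}}(S).\tag{1}
$$

**Protocols.** In round $k$, the server chooses one point $\beta_k\in\Theta$ and a number of clients. These choices may depend on the past and on private randomness. Clients are sampled independently from $\mathcal P$, and each produces $M$ independent draws from $\pi_{V,\beta_k}$. The server sees the draws, grouped by client. After at most $K$ rounds it outputs $\hat\beta\in\Theta$. A protocol is *$\varepsilon$-accurate* if $f(\hat\beta)-f^\star\le\varepsilon$ with probability at least $3/4$.

In an *averaging protocol*, the server sees only the average $\bar S$ of each client's $M$ scores. This is the message $I_k^{(i)}$ of FedSOUK with a perfect sampler. For the Gaussian prior $S=z-\beta$, so every protocol with $M=1$ is an averaging protocol.

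**Algorithm.** We take $M=2$. A client with draws $Z,Z'$ has scores $S,S'$. Averaging over the clients of one round gives

$$
\hat g(\beta)=-\operatorname{avg}S,\qquad \hat H(\beta)=\operatorname{avg}\Big[\nabla^2E(Z-\beta)-\tfrac12(S-S')(S-S')^\top\Big].
$$

By (1), these are unbiased for $\nabla f(\beta)$ and $\nabla^2f(\beta)$. Every evaluation below uses a new round. With $\kappa$ as in H2 below, set

$$
\begin{gathered}
L=10+\log\frac{\kappa R^2}{\varepsilon},\qquad A_\star=\frac{100R^2L}{\varepsilon},\qquad T=\sqrt{2\log(2A_\star)},\\
n=\big\lceil(\kappa R(T+2))^{2/3}\big\rceil,\qquad r=Rn^{-3/2},\qquad \lambda_\star=\min\Big\{1,\frac{n^2}{2A_\star}\Big\}.
\end{gathered}\tag{2}
$$

The routine $\mathrm{Ball}(y,\lambda)$, given in Section S2, approximately minimises $f+\frac\lambda2\|\cdot-y\|^2$ over $\Theta\cap\mathrm B(y,r)$, using $\hat H(y)$ as a preconditioner. It returns a point $\tilde x$, a multiplier $\lambda'\ge\lambda$, and a vector $\omega$ normal to $\Theta$ at $\tilde x$.

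> **Algorithm 1 (two-draw protocol).**
>
> 1. Set $A=1/\kappa$, $v=0$ and $x=\Pi_\Theta(-\hat g(0)/\kappa)$.
> 2. While $A<A_\star$, for at most $\lceil42nL\rceil$ iterations:
>    - Set $A'=A/(1-1/n)$, $a=A'/n$, $\lambda=n/a$ and $y=(Ax+av)/A'$.
>    - Compute $(\tilde x,\lambda',\omega)=\mathrm{Ball}(y,\lambda)$ and set $t=\lambda/\lambda'$.
>    - Update $v\leftarrow\Pi_\Theta\big(v-ta(\hat g(\tilde x)+\omega)\big)$.
>    - Update $x\leftarrow\big((1-t)Ax+tA'\tilde x\big)/(A+ta)$, then $A\leftarrow A+ta$.
> 3. Output $\hat\beta=x$.

**Communication Overhead.** A client uploads $2d$ numbers and keeps no state. The server uses only sums over clients.

## 3 Theoretical Guarantees

We use three assumptions.

**H1.** Each $V:\mathbb R^d\to\mathbb R$ is convex.

**H2.** $E$ is $\mathrm C^\infty$ and $\mathrm I\preceq\nabla^2E\preceq\kappa\mathrm I$.

**H3.** $\mathbb E\|\nabla f_V(0)\|^2<\infty$, and $\mathbb E\|\nabla f_V(\beta)-\nabla f(\beta)\|^2\le\zeta^2$ for all $\beta\in\Theta$.

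The constant $\kappa$ depends only on the prior and equals $1$ in the Gaussian case. The likelihoods need not be smooth, Lipschitz or strongly log-concave. Lemma S1 shows that $0\preceq\nabla^2f_V\preceq\kappa\mathrm I$.

**The Limit of the Averaged Score.**

**Theorem 1.** *There is a universal $c>0$ with the following property. Take the Gaussian prior, $R>0$, $K,M\ge1$ and $d\ge100(K+1)$. For every $K$-round averaging protocol, with any number of clients, there is a population of quadratic functions $V$, with $0\preceq\nabla^2V\preceq\mathrm I$ and $\zeta^2\le d$, such that*

$$
\mathbb P\big(f(\hat\beta)-f^\star\ge cR^2/K^2\big)\ge1/2 .
$$

*For $M=1$ this population is a well-specified linear mixed model.*

The hard population has a continuous law, so no client is seen twice. This is the regime for which the stateless version of FedSOUK was designed.

The rate is attained. For a convex $\kappa$-smooth function on $\Theta$ with gradient variance $\eta^2$, the method of Lan (2012) has expected error $O(\kappa R^2/K^2+\eta R/\sqrt K)$. With enough clients per round, $O(R/\sqrt\varepsilon)$ rounds therefore suffice for the Gaussian prior.

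**A Harnack Inequality.**

**Theorem 2.** *Assume H1 and H2. For all $\beta,\beta'\in\mathbb R^d$ and $T\ge0$, with $\rho=\kappa\|\beta-\beta'\|$,*

$$
\nabla^2f_V(\beta')\preceq5\kappa\,e^{\rho(T+2)}\big(\nabla^2f_V(\beta)+e^{-T^2/2}\,\mathrm I\big).
$$

The inequality is affine in the Hessians and its constants do not involve $V$. It therefore holds for $f$ as well.

**Two Draws.**

**Theorem 3.** *Assume H1–H3, $R\ge1$ and $\varepsilon\in(0,1]$, and let $L$ be as in (2). With the batch size of Section S2, Algorithm 1 satisfies $f(\hat\beta)-f^\star\le\varepsilon$ with probability at least $7/8$. Its number of rounds $K$ and total number of draws $N$ satisfy*

$$
K\le C_\kappa R^{2/3}L^{10/3},\qquad N\le C_\kappa\frac{(d+\zeta^2)R^2}{\varepsilon^2}L^7 ,
$$

*where $C_\kappa$ depends only on $\kappa$.*

Exact draws are not essential here. Suppose each draw comes from an independent chain and is within $1/(10N)$ of the posterior in total variation. A coupling shows that the success probability falls by at most $1/10$.

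**More Draws Do Not Help.**

**Theorem 4.** *Take the Gaussian prior and any protocol, with any $M$, that uses at most $K$ rounds and at most $N$ draws in total. In each case below there is a convex $V$ with $1$-Lipschitz gradient, shared by all clients, for which the stated bound holds with probability at least $1/2$.*

*(i) If $d\ge2R^2$ and $64(K+1)^{3/2}\sqrt{\log(8(K+1)N)}\le R$, then*

$$
f(\hat\beta)-f^\star\ge\frac{R^2}{64(K+1)^2}>1 .
$$

*(ii) If $d\ge100$, then $f(\hat\beta)-f^\star\ge\frac R{40}\sqrt{d/N}$.*

Let $R\ge1\ge\varepsilon$ and $d\ge\max\{2R^2,100\}$. A protocol that is $\varepsilon$-accurate on all these instances must have

$$
K+1\ge\frac{R^{2/3}}{16\log^{1/3}(8RN)},\qquad N\ge\frac{dR^2}{1600\,\varepsilon^2}.
$$

When $\zeta^2=O(d)$, Algorithm 1 meets both bounds at once, up to logarithmic factors. Part (i) also holds for the Langevin chains of FedSOUL, with or without warm starts (Remark S1).

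## 4 Related Works

Table 1 compares the guarantees.

| Client message | Rounds sufficient | Rounds necessary |
|---|---|---|
| Averaged score, FedSOUL analysis | order $\varepsilon^{-2}$, up to discretisation bias | – |
| Averaged score, any $M$, best server | $O(R/\sqrt\varepsilon)$ (Lan, 2012) | $\Omega(R/\sqrt\varepsilon)$ (Theorem 1) |
| Two draws | $\tilde O(R^{2/3})$ (Theorem 3) | $\tilde\Omega(R^{2/3})$ (Theorem 4) |
| Any larger number of draws | $\tilde O(R^{2/3})$ | $\tilde\Omega(R^{2/3})$ |

*Table 1: Gaussian prior, high dimension, $\varepsilon\le1\le R$. Tildes hide logarithms of $R$, $1/\varepsilon$ and $N$.*

**Marginal Likelihood and Personalised FL.** FedSOUL builds on the method of De Bortoli et al. (2021). Akyildiz et al. (2023) analyse a particle alternative under strong convexity. For personalisation by a quadratic penalty, Hanzely et al. (2020) prove tight first-order round bounds that grow with the square root of a condition number. We know of no earlier bound for learning the prior that is polylogarithmic in $1/\varepsilon$ and independent of both the dimension and the conditioning of the objective.

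**Hessian Stability.** The closest result to Theorem 2 is Lemma 1 of Jambulapati et al. (2024). It is an inequality of the same form for the Gaussian convolution of a Lipschitz convex function $V$. Their Hessian is an average of positive semidefinite matrices, so a change of measure suffices. Here $e^{-V}$ is convolved, and the Hessian (1) is a difference of two terms that can nearly cancel. We restore positivity through a variational form of the representation of Helffer and Sjöstrand (1994), proved by the $L^2$ method used by Cordero-Erausquin et al. (2004). We then truncate the test field.

**Ball Acceleration.** The exponent $2/3$ comes from Carmon et al. (2020). Bubeck et al. (2019), Carmon et al. (2023) and Jambulapati et al. (2024) obtain it in parallel optimisation through Gaussian smoothing. Our outer loop adapts the momentum damping of Carmon et al. (2022, 2024). Our inner loop uses the recursive regularisation of Allen-Zhu (2018).

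**Lower Bounds.** The new step in Theorem 1 is an exact cancellation between client heterogeneity and posterior noise, which reduces a round to one matrix-vector product. Lower bounds for such products are due to Simchowitz (2018) and Braverman et al. (2020). We use the Wishart conditioning of the latter in a direct computation that loses no logarithm. Theorem 4(i) adapts the construction of Nemirovski (1994), smoothed in the spirit of Guzmán and Nemirovski (2015). Theorem 4(ii) is a standard Gaussian estimation argument.

## 5 Examples

**What One Draw Hides.** Take the Gaussian prior and $0\prec H\preceq\mathrm I/2$. Let

$$
V(z)=\tfrac12(z-Y)^\top\Lambda(z-Y),\qquad\Lambda=H(\mathrm I-H)^{-1},\qquad Y\sim\mathrm N(\beta^\star,H^{-1}/M).\tag{3}
$$

The posterior is $\mathrm N(\beta+H(Y-\beta),\mathrm I-H)$, and $\nabla f(\beta)=H(\beta-\beta^\star)$. The average $\bar S$ has covariance $H/M$ between clients and $(\mathrm I-H)/M$ within a client. Hence

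$$
\bar S\sim\mathrm N\big(-\nabla f(\beta),\ \mathrm I/M\big).\tag{4}
$$

Even infinitely many clients reveal only the gradient. In contrast, the difference of two draws has covariance $2(\mathrm I-H)$, which identifies $H$. For $M=1$, model (3) is well specified, because $H^{-1}=\mathrm I+\Lambda^{-1}$.

**Sharpness of Theorem 2.** Take $d=1$, the Gaussian prior and $V(z)=\max\{z,0\}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $J=e^{1/2-\beta}\Phi(\beta-1)$. Then

$$
e^{-f_V}=\Phi(-\beta)+J,\qquad f_V''=(\varphi-J)e^{f_V}+J^2e^{2f_V}.
$$

Thus $f_V''(\beta)\sim\varphi(\beta)$ as $\beta\to-\infty$. Taking $\beta=-T$ and $\beta'=-T+\rho$, with $\rho$ fixed and $T\to\infty$, shows that the factor $e^{\rho T}$ is necessary.

**Modes Instead of Draws.** pFedMe (Dinh et al., 2020) replaces the integral in $f_V$ by a maximum, so that clients compute posterior modes. In high dimension, minimising that objective from modes takes $\Omega(R/\sqrt\varepsilon)$ rounds, even if clients also report all derivatives of $V$ at the mode (Remark S2). The gain in Theorem 3 is thus due to integrating over the personal parameter.

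## 6 Conclusion

For learning the location of a Gaussian prior from log-concave clients in high dimension, averaging the scores leaves a worst-case cost of $R/\sqrt\varepsilon$ rounds. Reporting two draws lowers it to $\tilde O(R^{2/3})$. Polynomially many further draws save only logarithmic factors.

The results do not cover learning the representation or the scale of the prior, and they do not treat compression. Algorithm 1 uses large batches, and we have not tested it numerically. The lower bounds concern protocols built on posterior draws at one broadcast point per round. They do not apply to clients who upload their data.

---

# Supplementary Material

**Notations and conventions.** We write $\Pi_{\mathsf C}$ for the Euclidean projection onto $\mathsf C$, $\mathcal N_{\mathsf C}(x)$ for the normal cone, and $\|u\|_P^2=u^\top Pu$. Constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

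We use the following consequence of the log-Sobolev inequality (Bobkov and Ledoux, 2000). If $\pi\propto e^{-U}$ with $U$ $1$-strongly convex, and $g$ is $1$-Lipschitz, then

$$
\pi\big(e^{t(g-\pi(g))}\big)\le e^{t^2/2}\quad\text{for all }t\in\mathbb R,\qquad\text{and hence}\quad\mathrm{Var}_\pi(g)\le1.\tag{S1}
$$

Under H1 and H2 this applies to every posterior.

## S1 Proof of Theorem 2

### S1.1 Preliminaries

It suffices to treat $V\in\mathrm C^\infty$. Indeed, convolution with a symmetric compactly supported mollifier gives smooth convex functions $V_k\ge V$ that converge pointwise to $V$. The right-hand sides of (1) then converge by dominated convergence.

Fix a unit vector $v$. Write $\pi_\beta=\pi_{V,\beta}$, $B=\nabla^2E(\cdot-\beta)$ and $h(\beta)=v^\top\nabla^2f_V(\beta)v$.

**Lemma S1.** *With the infimum taken over $w\in\mathrm C_c^\infty(\mathbb R^d,\mathbb R^d)$,*

$$
h(\beta)=\inf_w\ \pi_\beta\big(\|v-w\|_B^2+\|\nabla w\|_{\mathrm F}^2+w^\top\nabla^2V\,w\big).
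$$

*In particular, $0\le h(\beta)\le\kappa$.*

*Proof.* Let $U=V+E(\cdot-\beta)$ and $g=\langle v,S\rangle$, so that $\nabla g=Bv$. Put $\delta w=\langle\nabla U,w\rangle-\operatorname{div}w$. Integration by parts gives $\pi_\beta(\delta w)=0$, $\pi_\beta(g\,\delta w)=\pi_\beta\langle Bv,w\rangle$, and

$$
\pi_\beta\big((\delta w)^2\big)=\pi_\beta\Big(w^\top\nabla^2U\,w+\sum_{i,j}\partial_iw_j\,\partial_jw_i\Big)\le\pi_\beta\big(w^\top\nabla^2U\,w+\|\nabla w\|_{\mathrm F}^2\big).
$$

Equality holds when $w$ is a gradient. Expanding a square, we obtain

$$
\mathrm{Var}_{\pi_\beta}(g)-\|g-\pi_\beta(g)-\delta w\|^2_{L^2(\pi_\beta)}\ge\pi_\beta\big(2\langle Bv,w\rangle-w^\top\nabla^2U\,w-\|\nabla w\|_{\mathrm F}^2\big),\tag{S2}
$$

again with equality for gradients.

The functions $\delta\nabla u$, $u\in\mathrm C_c^\infty$, are dense among the centred functions of $L^2(\pi_\beta)$. To see this, let $\psi\in L^2(\pi_\beta)$ be orthogonal to all of them. Then $\operatorname{div}(e^{-U}\nabla\psi)=0$ in distributions, so $\psi$ is smooth by elliptic regularity. Testing this equation against $\chi^2\psi$, with $\chi\in\mathrm C_c^\infty$, gives

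$$
\pi_\beta\big(\|\nabla(\chi\psi)\|^2\big)=\pi_\beta\big(\psi^2\|\nabla\chi\|^2\big).
$$

Take $\chi=\chi_0(\cdot/k)$ with $\chi_0=1$ near the origin, and let $k\to\infty$. It follows that $\psi$ is constant.

Hence $\mathrm{Var}_{\pi_\beta}(g)$ is the supremum over $w$ of the right-hand side of (S2). Subtract it from $\pi_\beta(v^\top Bv)$, and use (1) and $\nabla^2U=B+\nabla^2V$. ∎

### S1.2 Main Result

Let $e_w=\|v-w\|^2+\|\nabla w\|_{\mathrm F}^2+w^\top\nabla^2V\,w$. This function is nonnegative and does not depend on $\beta$. Put $\tilde h(\beta)=\inf_w\pi_\beta(e_w)$. By Lemma S1 and H2,

$$
\tilde h\le h\le\kappa\tilde h.\tag{S3}
$$

Assume $\rho>0$, since otherwise there is nothing to prove. Let $s$ be the function $\rho^{-1}\{E(\cdot-\beta)-E(\cdot-\beta')\}$, centred under $\pi_\beta$. It is smooth and $1$-Lipschitz. By Jensen's inequality,

$$
\frac{\mathrm d\pi_{\beta'}}{\mathrm d\pi_\beta}=\frac{e^{\rho s}}{\pi_\beta(e^{\rho s})}\le e^{\rho s}.
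$$

For $T\ge\rho$, (S1) then gives

$$
\pi_{\beta'}(s>T)\le e^{(\rho-T)T}\pi_\beta(e^{Ts})\le e^{\rho T-T^2/2}.
$$

The final bound also holds for $T<\rho$, when it is at least $1$.

Choose a smooth $\chi_1:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, vanishes on $[2,\infty)$ and satisfies $|\chi_1'|\le1$. Set $\chi=\chi_1(s-T)$. For any test field $w$,

$$
\|v-\chi w\|^2\le\|v-w\|^2+1,\qquad\|\nabla(\chi w)\|_{\mathrm F}^2\le2\|\nabla w\|_{\mathrm F}^2+4\|v-w\|^2+4 .
$$

Moreover, $e_{\chi w}=e_w$ on $\{s\le T\}$ and $e_{\chi w}=1$ on $\{s\ge T+2\}$. Therefore

$$
e_{\chi w}\le5e_w\mathbf 1\{s\le T+2\}+5\cdot\mathbf 1\{s>T\}.
$$

Integrate against $\pi_{\beta'}$ and take the infimum over $w$:

$$
\tilde h(\beta')\le5e^{\rho(T+2)}\tilde h(\beta)+5e^{\rho T-T^2/2}.
$$

Together with (S3), this proves Theorem 2. ∎

## S2 Proof of Theorem 3

### S2.1 Preliminaries

From (2) we have $n\ge2$, $\kappa r(T+2)\le1$, $e^{-T^2/2}\le\lambda_\star$ and $\log(\kappa A_\star)\le2L-1$. Every call to Ball has $\lambda=n^2/A'\ge\lambda_\star$, because $A'\le2A<2A_\star$.

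Each round uses

$$
b=\big\lceil C_\kappa(d+\zeta^2)L^2/(\lambda_\star r)^2\big\rceil
$$

clients. Each coordinate of $S$ is $\kappa$-Lipschitz in $z$. By (S1) and H3, conditionally on the past,

$$
\mathbb E\|\hat g-\nabla f\|^2\le(\kappa^2d+\zeta^2)/b\le\eta^2,\qquad\eta:=c_\kappa\lambda_\star r/L .
$$

Here $c_\kappa$ can be made as small as needed by increasing $C_\kappa$. We take $c_\kappa\le1$.

For a unit vector $v$, applying (S1) conditionally on $V$ gives $\mathbb Ee^{t\langle v,S-S'\rangle}\le e^{\kappa^2t^2}$. The summands of $v^\top\hat Hv$ therefore have sub-exponential norm $O(\kappa^2)$. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018) give

$$
\mathbb P\big(\|\hat H(y)-\nabla^2f(y)\|>\lambda_\star/2\big)\le2\cdot9^d\,e^{-c'_\kappa b\lambda_\star^2}\le\frac1{100\lceil42nL\rceil}.\tag{S4}
$$

Call $\hat H(y)$ *good* if $\|\hat H(y)-\nabla^2f(y)\|\le\lambda_\star/2$.

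Let $\mu\ge\lambda_\star$ and $\|x-y\|\le r$. By Theorem 2, the matrices $\nabla^2f(x)+\mu\mathrm I$ and $\nabla^2f(y)+\mu\mathrm I$ are within a factor $15\kappa$ of each other in the Loewner order. Put $q=30\kappa$. If $\hat H(y)$ is good, then $P=\hat H(y)+\mu\mathrm I$ satisfies

$$
P/q\preceq\nabla^2f(x)+\mu\mathrm I\preceq qP,\qquad\tfrac\mu2\mathrm I\preceq P\preceq2(\kappa+\mu)\mathrm I.\tag{S5}
$$

### S2.2 The Routine Ball

Let $\mathsf C=\Theta\cap\mathrm B(y,r)$ and $\lambda_j=2^j\lambda$. Let $J\ge0$ be the least integer with $\lambda_J\ge\kappa$, so that $J=O(L)$. Set $G_0=f+\frac\lambda2\|\cdot-y\|^2$. We write $\hat\nabla G_j$ for $\nabla G_j$ with $\nabla f$ replaced by $\hat g$.

1. Compute $\hat H(y)$ and set $P_j=\hat H(y)+\lambda_j\mathrm I$. If $P_0$ is not positive definite, stop the whole protocol and output $0$.
2. For $j=0,\dots,J$, start from $u=y$ and repeat $m=\lceil C_\kappa L\rceil$ times
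$$
u\leftarrow\arg\min_{u'\in\mathsf C}\Big\{\langle\hat\nabla G_j(u),u'\rangle+\tfrac q2\|u'-u\|_{P_j}^2\Big\}.
$$
Call the result $u_j$, and set $G_{j+1}=G_j+\frac{\lambda_j}2\|\cdot-u_j\|^2$.
3. With one further estimate $\gamma=\hat\nabla G_J(u_J)$, set
$$
\tilde x=\Pi_{\mathsf C}\big(u_J-\gamma/(2\lambda_J)\big),\qquad\bar\omega=2\lambda_J(u_J-\tilde x)-\gamma\in\mathcal N_{\mathsf C}(\tilde x).
$$
4. Write $\bar\omega=\omega+\alpha(\tilde x-y)$, where $\omega\in\mathcal N_\Theta(\tilde x)$, $\alpha\ge0$, and $\alpha=0$ unless $\|\tilde x-y\|=r$. Return $\tilde x$, $\lambda'=\lambda+\alpha$ and $\omega$.

The decomposition in step 4 exists by the sum rule for normal cones, since $y\in\Theta$ is interior to $\mathrm B(y,r)$. One call takes $O_\kappa(L^2)$ rounds.

**Lemma S2.** *Conditionally on the past and on a good $\hat H(y)$,*

$$
\mathbb E\|\nabla f(\tilde x)+\omega+\lambda'(\tilde x-y)\|^2\le\lambda^2r^2/4 .
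$$

*Proof.* The Hessian of $G_j$ is $\nabla^2f+\lambda_j\mathrm I$. Let $u_j^\star$ minimise $G_j$ over $\mathsf C$, and put $\delta_j=\|u_j-u_j^\star\|$.

*Accuracy of each stage.* The update in step 2 is the projection onto $\mathsf C$, in the norm $\|\cdot\|_{P_j}$, of $u-P_j^{-1}\hat\nabla G_j(u)/q$. Without noise it fixes $u_j^\star$, and by (S5) it contracts the distance to $u_j^\star$ by a factor $1-q^{-2}$. A gradient error $\xi$ adds at most $\|\xi\|\sqrt{2/\lambda_j}/q$. Minkowski's inequality and (S5) give

$$
\lambda_j(\mathbb E\delta_j^2)^{1/2}\le2r(\kappa+\lambda_j)e^{-m/q^2}+2q\eta\le\frac{6\kappa\lambda r}{\lambda_\star}e^{-m/q^2}+2q\eta,\tag{S6}
$$

where we used $\lambda_j\le\max\{\lambda,2\kappa\}$.

*Consecutive minimisers.* Let $\Delta=u_{j+1}^\star-u_j^\star$. Strong convexity of $G_{j+1}$ and the two optimality conditions give

$$
2\lambda_j\|\Delta\|^2\le\langle\nabla G_{j+1}(u^\star_{j+1})-\nabla G_{j+1}(u_j^\star),\Delta\rangle\le\lambda_j\delta_j\|\Delta\| .
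$$

Thus $\|\Delta\|\le\delta_j/2$.

*The last step.* Let $\xi$ be the error in $\gamma$. Since $G_J$ is convex and $2\lambda_J$-smooth, its projected gradient step is nonexpansive. Hence $\|\tilde x-u_J^\star\|\le\delta_J+\|\xi\|/(2\lambda_J)$, and

$$
\|\nabla G_J(\tilde x)+\bar\omega\|\le2\lambda_J\|\tilde x-u_J\|+\|\xi\|\le4\lambda_J\delta_J+2\|\xi\| .
$$

Next, $\nabla G_J(\tilde x)-\nabla G_0(\tilde x)=\sum_{j<J}\lambda_j(\tilde x-u_j)$, and

$$
\|\tilde x-u_j\|\le\|\tilde x-u_J^\star\|+\tfrac12\sum_{i=j}^{J-1}\delta_i+\delta_j .
$$

Using $\sum_{j\le i}\lambda_j\le2\lambda_i$, we conclude that

$$
\|\nabla G_0(\tilde x)+\bar\omega\|\le5\sum_{j\le J}\lambda_j\delta_j+3\|\xi\| .
$$

The left-hand side is the norm in the statement. By (S6), its root mean square is at most

$$
30(J+1)\kappa\lambda r\,e^{-m/q^2}/\lambda_\star+\big(10q(J+1)+3\big)\eta .
$$

Both $J$ and $\log(\kappa/\lambda_\star)$ are $O(L)$. Each term is therefore at most $\lambda r/4$ for suitable constants in $m$ and $\eta$. ∎

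### S2.3 Main Result

Let $\beta^\star$ minimise $f$ over $\Theta$. All iterates lie in $\Theta$, so the potential

$$
\Psi=A\,(f(x)-f^\star)+\tfrac12\|v-\beta^\star\|^2
$$

is nonnegative.

*Initialisation.* The first $x$ minimises $\langle\hat g(0),\cdot\rangle+\frac\kappa2\|\cdot\|^2$ over $\Theta$. Smoothness and convexity give

$$
f(x)-f^\star\le\kappa R^2/2+2R\,\|\hat g(0)-\nabla f(0)\| .
$$

Since $\eta\le1/4$, initially $\mathbb E\Psi\le3R^2/2$.

*One iteration.* Suppose the Hessian estimate is good. Put $g=\nabla f(\tilde x)+\omega$, so that $f(\tilde x)-f(u)\le\langle g,\tilde x-u\rangle$ for all $u\in\Theta$. By convexity and $A'=A+a$, the first term of $\Psi$ increases by at most

$$
t\big[A(f(\tilde x)-f(x))+a(f(\tilde x)-f^\star)\big]\le tA'\langle g,\tilde x-y\rangle+ta\langle g,v-\beta^\star\rangle .
$$

In expectation over the new estimate $\hat g(\tilde x)$, the second term increases by at most

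$$
-ta\langle g,v-\beta^\star\rangle+\tfrac12t^2a^2(\|g\|^2+\eta^2).
$$

We have $tA'=t^2a^2\lambda'$ and $ta\lambda'=n$. The sum of the two bounds therefore equals

$$
\tfrac12t^2a^2\big(\|g+\lambda'(\tilde x-y)\|^2+\eta^2\big)-\tfrac12n^2\|\tilde x-y\|^2 .
$$

Call the iteration *full* if $t=1$ and *damped* otherwise. In a damped iteration $\|\tilde x-y\|=r$. We now use Lemma S2 together with $t\le1$, $\eta\le\lambda r/2$, $a\lambda=n$ and $n^2r^2=R^2/n$. Conditionally on the past and on the Hessian estimate,

$$
\mathbb E[\text{increase of }\Psi]\le\frac{R^2}{4n}\big(\mathbb P(\text{full})-\mathbb P(\text{damped})\big).\tag{S7}
$$

*Summation.* A full iteration multiplies $A$ by at least $e^{1/n}$, and $A$ never decreases. There are thus at most $1+n\log(\kappa A_\star)\le2nL$ full iterations.

At the first bad Hessian estimate, set $\Psi$ to zero and stop counting. Let $N_{\rm d}$ be the number of damped iterations counted. Summing (S7) gives

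$$
\mathbb E\Psi_{\rm end}+\frac{R^2}{4n}\,\mathbb EN_{\rm d}\le\frac{3R^2}2+\frac{R^2L}2\le R^2L .
$$

By Markov's inequality, $\mathbb P(N_{\rm d}\ge40nL)\le1/10$ and $\mathbb P(\Psi_{\rm end}>100R^2L)\le1/100$. By (S4), some Hessian estimate is bad with probability at most $1/100$.

Outside these three events, the loop ends with $A\ge A_\star$, and $f(x)-f^\star\le100R^2L/A_\star=\varepsilon$. The success probability is at least $0.88>7/8$.

*Cost.* There are $O(nL)$ iterations of $O_\kappa(L^2)$ rounds each, and $n=O_\kappa(R^{2/3}L^{1/3})$. This gives the bound on $K$. The number of draws is

$$
2bK=O_\kappa\Big((d+\zeta^2)L^5\frac n{(\lambda_\star r)^2}\Big).
$$

If $\lambda_\star<1$, then $n/(\lambda_\star r)^2=4A_\star^2/R^2$. If $\lambda_\star=1$, then $n/(\lambda_\star r)^2=n^4/R^2=O_\kappa(R^{2/3}L^{4/3})$. Both quantities are $O_\kappa(R^2L^2/\varepsilon^2)$. ∎

## S3 Proof of Theorem 1

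### S3.1 Supporting Lemma

Let $D=100(K+1)$, let $X$ be a $D\times D$ matrix of independent standard normal entries, and put $W=XX^\top$. Define $Q(x)=\frac12x^\top Wx-x_1$.

**Lemma S3.** *If a randomised algorithm makes $K$ adaptive queries $u\mapsto Wu$ and outputs $\hat x$, then $\mathbb E\max\{-2Q(\hat x),0\}\le1/98$.*

*Proof.* Condition on the algorithm's randomness. After adding one query and orthonormalising, we may assume that the queries $u_1,\dots,u_{K+1}$ are orthonormal and that $\hat x$ lies in their span. Let $\mathsf S_t=\mathrm{span}(u_1,\dots,u_t)$. For $x'\perp\mathsf S_t$, write

$$
\min_{x\in\mathsf S_t}Q(x+x')=-\tfrac12\alpha_t+\tfrac12x'^\top W_tx'-\langle h_t,x'\rangle .
$$

Here $W_t$ is the Schur complement of $W$, while $\alpha_t\ge0$ and $h_t\in\mathsf S_t^\perp$ are determined by the first $t$ answers. We have $\alpha_0=0$, $\|h_0\|=1$ and $-2Q(\hat x)\le\alpha_{K+1}$.

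We claim that, given the first $t$ answers, $W_t$ is a standard Wishart matrix whose dimension and degrees of freedom both equal $m=D-t$. This holds for $t=0$. Suppose it holds for $t$, and put $u=u_{t+1}$. Given the past, observing $Wu$ is equivalent to observing $W_tu$. By rotation invariance and Bartlett's decomposition,

$$
W_tu=w\,u+\sqrt w\,\xi,
$$

where $w\sim\chi^2_m$, $\xi$ is standard normal on $\mathsf S_{t+1}^\perp$, and $W_{t+1}$ is Wishart with both parameters equal to $m-1$. These three variables are independent, which proves the claim.

With $a=\langle h_t,u\rangle$, minimising over the direction $u$ gives

$$
\alpha_{t+1}=\alpha_t+a^2/w,\qquad h_{t+1}=h_t-au-a\xi/\sqrt w .
$$

Since $\mathbb E[1/w]=1/(m-2)$, both $\alpha_t$ and $\|h_t\|^2$ increase in conditional expectation by $a^2/(m-2)\le\|h_t\|^2/(m-2)$. Therefore

$$
1+\mathbb E\alpha_t=\mathbb E\|h_t\|^2\le\prod_{m=D-t+1}^D\frac{m-1}{m-2}=\frac{D-1}{D-t-1}.
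$$

For $t=K+1$ this gives $\mathbb E\alpha_t\le t/(99t-1)\le1/98$. ∎

### S3.2 Main Result

We may assume $d=D$. Otherwise, let $V$ ignore the remaining coordinates, in which the messages are then independent noise.

We use three facts about Gaussian matrices:

- $1/(W^{-1})_{11}\sim\chi_1^2$;
- $\mathbb P(\|X\|>3\sqrt D)\le e^{-D/2}$;
- $\mathbb P(\|X^{-1}\|\ge t\sqrt D)\le2.35/t$ (Sankar et al., 2006).

Call $W$ *regular* if

$$
\tfrac14\le(W^{-1})_{11}\le100,\qquad\|W\|\le9D,\qquad\|W^{-1}\|\le900D .
$$

This has probability at least $1-0.13-0.01-0.08=0.78$.

Set $\tau=R/(300\sqrt D)$, $H=W/(18D)$ and $\beta^\star=\tau W^{-1}e_1$. For regular $W$ we have $H\preceq\mathrm I/2$ and

$$
\|\beta^\star\|^2\le\tau^2\|W^{-1}\|(W^{-1})_{11}\le R^2 .
$$

Population (3) is then well defined, with $\Lambda\preceq\mathrm I$, $\zeta^2=\operatorname{tr}(H)/M\le d$ and $\beta^\star\in\Theta$. Its objective is

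$$
f(\beta)=\frac{\tau^2}{18D}\,Q(\beta/\tau).
$$

By (4), the messages of round $k$ are independent with law $\mathrm N\big((\tau e_1-W\beta_k)/(18D),\ \mathrm I/M\big)$. They can all be simulated from the single product $W\beta_k$. This simulation is defined for every $W$, so Lemma S3 applies to $\hat x=\hat\beta/\tau$. By Markov's inequality, $-2Q(\hat x)\le1/8$ with probability at least $0.91$.

With probability at least $0.69$, this event holds and $W$ is regular. Since $-2\min Q=(W^{-1})_{11}\ge1/4$, we then have

$$
f(\hat\beta)-f^\star\ge\frac{\tau^2}{18D}\cdot\frac1{16}\ge\frac{cR^2}{K^2}.
$$

By averaging, this has probability at least $1/2$ for some fixed regular $W$. ∎

## S4 Proof of Theorem 4

### S4.1 Number of Rounds

*Construction.* Let $n=K+1$, $\Delta=R/(4n^{3/2})$ and $G=\Delta/8$. The hypotheses imply

$$
\Delta^2\ge256\log(8nN),\qquad d\ge n+2048\,n^3\log(8n^2).\tag{S8}
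$$

Draw a uniformly random orthonormal family $u_1,\dots,u_n$, and put $x_j(z)=\langle u_j,z\rangle-j\Delta$. For $k\le n$, define

$$
V_k(z)=G\max_w\Big\{\sum_{j\le k}w_jx_j(z)-\frac G2\|w\|^2\Big\},
$$

where $w$ ranges over the probability simplex of $\mathbb R^k$. All clients hold $V=V_n$.

The maximiser is the projection of $(x_j/G)_{j\le k}$ onto the simplex, and $\nabla V_k=G\sum_jw_ju_j$. Thus $V_k$ is convex, $\|\nabla V_k\|\le G$, and $\nabla V_k$ is $1$-Lipschitz. The projection gives zero weight to any $j$ for which $x_j$ is at least $G$ below another coordinate. On the set

$$
\mathsf E_k=\{z:\ |\langle u_j,z\rangle|\le3\Delta/8\ \text{ for all }j\ge k\},
$$

we have $x_k-x_j\ge2G$ for all $j>k$. Hence $V=V_k$ on a neighbourhood of $\mathsf E_k$.

*An ideal run.* Run the protocol with the draws of round $k$ taken from $\pi_{V_k,\beta_k}$, and write $\beta_n=\hat\beta$. In this run, $\beta_k$ depends on the family only through $u_1,\dots,u_{k-1}$. Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By the spherical cap bound and (S8), the event

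$$
|\langle u_j,\beta_k\rangle|\le\Delta/8\quad\text{for all }k\le j\le n\tag{S9}
$$

fails with probability at most $2n^2\exp\big(-(d-n)/(2048n^3)\big)\le1/4$.

*Coupling with the real run.* Suppose $\beta_k$ satisfies (S9). Let $Z\sim\pi_{V',\beta_k}$, where $V'\in\{V,V_k\}$. Integration by parts gives $\mathbb EZ=\beta_k-\mathbb E\nabla V'(Z)$, so $|\langle u_j,\mathbb EZ\rangle|\le\Delta/4$ for $j\ge k$. By (S1) and (S8),

$$
\mathbb P(Z\notin\mathsf E_k)\le2ne^{-\Delta^2/128}\le1/(4N).
$$

The two posteriors have the same conditional law on $\mathsf E_k$. Their total variation distance is therefore at most $1/(4N)$. Couple the draws one at a time. With probability at least $1/2$, the real and ideal runs coincide and (S9) holds.

*The gap.* Since $V\ge Gx_n-G^2/2$, a Gaussian integral gives $f_V(\beta)\ge Gx_n(\beta)-G^2$. Under (S9),

$$
f_V(\hat\beta)\ge-G\Delta(n+1/4)\ge-\frac{GR}{2\sqrt n}.
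$$

Let $\beta^\circ=-Rn^{-1/2}\sum_ju_j\in\Theta$ and $\xi\sim\mathrm N(0,\mathrm I)$. By Jensen's inequality and $V\le G\max_jx_j$,

$$
f_V(\beta^\circ)\le\mathbb EV(\beta^\circ+\xi)\le G\Big(-\frac R{\sqrt n}-\Delta+\sqrt{2\log n}\Big)\le-\frac{GR}{\sqrt n}.
$$

The gap is thus at least $GR/(2\sqrt n)=R^2/(64n^2)=n\Delta^2/4>1$. Averaging over the family yields a fixed $V$, which proves (i). ∎

**Remark S1 (Langevin chains).** Part (i) also holds when the draws are iterates of

$$
Z\leftarrow(1-\gamma)Z+\gamma\big(\beta_k-\nabla V(Z)\big)+\sqrt{2\gamma}\,\xi,\qquad0<\gamma\le1 .
$$

We assume that chains start at $0$, from the prior, or from their previous state. We also assume that the participation schedule is independent of the family and of the Langevin noise, and that $N$ counts all states.

Use the same noise in both runs. Under (S9), in round $k$ of the ideal run and for $j\ge k$, the value $\langle u_j,Z\rangle$ is a convex combination of numbers in $[-\Delta/4,\Delta/4]$ plus a centred normal variable of variance at most $2$. By (S8), all these normal variables are at most $\Delta/8$ in absolute value with probability at least $1-2nNe^{-\Delta^2/256}\ge3/4$. The states of round $k$ then lie in $\mathsf E_k$, where $\nabla V=\nabla V_k$. So the two runs coincide.

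**Remark S2 (modes).** Replace $f_V$ by the Moreau envelope $\min_z\{V(z)+\frac12\|z-\beta\|^2\}$. Let clients report the minimiser $z$ and the germ of $V$ at $z$.

Since $z=\beta_k-\nabla V(z)$, (S9) implies $z\in\mathsf E_k$. The two runs then coincide, with no condition on $\Delta$. The envelope is at least $Gx_n(\beta)-G^2$ everywhere, and at $\beta^\circ$ it is at most $V(\beta^\circ)\le-GR/\sqrt n$. The gap $R^2/(64(K+1)^2)$ therefore holds with probability at least $3/4$ for every $K$, provided $d$ satisfies the second inequality in (S8).

### S4.2 Number of Draws

Let $V(z)=\langle a,z\rangle$, where $a\sim\mathrm N(0,\tau^2\mathrm I)$ and $\tau^2=1/(100N)$. Then $f(\beta)=\langle a,\beta\rangle$ and $f^\star=-R\|a\|$. For every draw, $\beta_k-Z\sim\mathrm N(a,\mathrm I)$, whatever $\beta_k$ is. We may thus give the server exactly $N$ independent observations with this law.

The posterior mean $\bar a$ satisfies $\mathbb E\|\bar a\|^2\le d\tau^2/100$, and the posterior covariance is at most $\tau^2\mathrm I$. For $d\ge100$,

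$$
\mathbb E\langle a,\hat\beta\rangle^2\le R^2\tau^2(d/100+1)\le R^2\tau^2d/50 .
$$

By Markov's inequality, $|\langle a,\hat\beta\rangle|\le R\tau\sqrt d/2$ with probability at least $0.92$. By Chebyshev's inequality, $\|a\|\ge3\tau\sqrt d/4$ with probability at least $0.89$. When both events hold,

$$
f(\hat\beta)-f^\star\ge\frac{R\tau\sqrt d}4=\frac R{40}\sqrt{\frac dN}.
$$

Averaging over $a$ proves (ii). ∎
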